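# MATCHING BOUNDS ON THE TARGET ERROR CERTIFIED BY SPECTRALLY NORMALIZED TWO-LAYER DOMAIN CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In $f$-domain-adversarial learning ($f$-DAL), a label classifier is trained against a per-category domain classifier of the same architecture, a spectrally normalized two-layer Leaky-ReLU network. We determine what a small population value of the adversarial term guarantees, for binary labels, features in the unit ball and unrestricted width. Let this term be at most $\delta\le 1/2$. Let the source error plus the ideal joint risk at margin $\gamma\le 1/100$ be at most $\lambda\le 1/2$. Then the worst target error over all feature dimensions lies between $\lambda+\frac14e^{-C\Gamma}$ and $\lambda+Ce^{-c\Gamma}$, where $c,C$ are constants and

$$\Gamma=\gamma\log\tfrac1\delta+\sqrt{\gamma\,\log\tfrac1\delta\,\log\tfrac1{\max\{\lambda,\delta\}}}.$$

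This holds for the KL, reverse KL, Jensen–Shannon, Pearson $\chi^2$ and total variation objectives. The adversarial term can therefore enter a dimension-free target bound only with exponent of order $\gamma$, or of order $\sqrt\gamma$ when $\lambda=0$. Adding one layer of two units to the domain classifier gives the bound $\lambda+O(\sqrt\delta+\delta/\gamma)$.

## BACKGROUND

A classifier trained on one domain often has to work on another where no labels are available. Domain-adversarial methods address this by training features until an auxiliary network cannot tell the two domains apart. Their justification rests on the premise that fooling this network limits the target error.

Acuna, Zhang, Law and Fidler [1, 2] extend the bound of Ben-David et al. [3] to discrepancies derived from $f$-divergences:

$$R_T(h)\le R_S(h)+D^{\varphi}_{h,\mathcal H}+\lambda^*.$$

They then replace the discrepancy by a trainable term $d_{s,t}$. Their Proposition 1 supports this step when the domain classifier can represent the optimal function of the density ratio. In their implementation, however, the domain classifier has the same architecture as the label classifier: two layers, Leaky-ReLU activations and spectral normalization. We ask for the best bound that holds for this architecture without the representation assumption.

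Other domain adaptation bounds leave this question open. The margin disparity discrepancy [4] and the refined $f$-discrepancy of Wang and Mao [5] use test functions obtained by composing hypotheses with a loss. Such functions need not be available to the network being trained.

For generative adversarial networks, Zhang et al. [6] show that a ReLU discriminator controls all bounded Lipschitz tests on the unit ball of $\mathbb R^n$ with exponent $2/(n+3)$, up to logarithms. This exponent vanishes in high dimension. Bai, Ma and Risteski [7] obtain polynomial control for certain generators by using a slightly deeper discriminator.

The closest mathematical work concerns depth separation [8–12]. In particular, Safran and Shamir [9] study functions of the $\ell_1$ norm, which also defines our hard labeling. By duality, such separations suggest pairs of distributions that shallow networks cannot distinguish. Here the labeling must itself be a normalized two-layer classifier, the source error is prescribed, and the dependence on the margin must match an upper bound. On the positive side, [10, 13] approximate certain deeper functions by shallow networks through polynomial and Fourier expansions. We use that general approach, with a new estimate that is independent of both width and dimension under spectral norm constraints.

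## BRIEF DESCRIPTION OF THE RESULTS

The table gives the worst-case target error in the setting of the abstract, omitting constant factors on the second term. The first three rows are matching upper and lower bounds.

| Domain classifier | Regime | Target error |
|---|---|---|
| two layers | $\lambda\le\delta$ | $\lambda+\delta^{\Theta(\sqrt\gamma)}$ |
| two layers | $\delta\le\lambda\le\delta^\gamma$ | $\lambda+\exp\big(-\Theta\big(\sqrt{\gamma\log(1/\delta)\log(1/\lambda)}\big)\big)$ |
| two layers | $\lambda\ge\delta^\gamma$ | $\lambda+\delta^{\Theta(\gamma)}$ |
| three layers | all $\lambda$ | at most $\lambda+O(\sqrt\delta+\delta/\gamma)$ |

In the hard instances, both domains have the same labeling function and balanced labels, and the ideal joint risk is zero.

## DETAILED DESCRIPTION

An $f$-DAL system consists of a feature extractor, a label classifier and a domain classifier. We fix the extractor and work with the population distributions of its output.

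Let $P_s,P_t$ be distributions on the Euclidean unit ball $\mathbb B\subset\mathbb R^n$, with labeling functions $f_s,f_t:\mathbb B\to\{\pm1\}$. A classifier $h$ has risks $R_S(h)=P_s(h\ne f_s)$ and $R_T(h)=P_t(h\ne f_t)$. All functions are assumed measurable, and $\|\mu\|$ denotes the total variation norm of a signed measure.

**Definition 1 (normalized networks).** Fix $0\le\alpha\le1/2$ and let $\sigma(x)=\max\{x,\alpha x\}$. The class $\mathcal N$ consists of the functions

$$v(z)=u^\top\sigma(Wz+b)+b_0,\qquad \|u\|_2\le1,\quad \|W\|_{\rm op}\le1,$$

with arbitrary finite width and arbitrary biases. Let $\mathcal N_0=\{v\in\mathcal N:v(0)=0\}$. Its members satisfy $|v|\le1$ on $\mathbb B$.

**Definition 2 (ideal joint risk at margin $\gamma$).** Put $R_S^\gamma(v)=P_s(f_sv<\gamma)$ and $R_T^\gamma(v)=P_t(f_tv<\gamma)$, and let

$$\lambda^*_\gamma=\inf_{v\in\mathcal N}\big[R_S^\gamma(v)+R_T^\gamma(v)\big].$$

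**Definition 3 (adversarial term).** For a divergence generator $\varphi$ with conjugate $\varphi^*$ and an output activation $a$, put $A=a$ and $B=\varphi^*\circ a$. The per-category term of [1, 2] is

$$d_{s,t}(h)=\sup_{v_{+1},v_{-1}\in\mathcal N}\ \mathbb E_{P_s}A\big(v_{h(z)}(z)\big)-\mathbb E_{P_t}B\big(v_{h(z)}(z)\big).$$

Our results also hold if the two heads share a hidden layer and a normalized output matrix. That family is smaller, and our upper bounds only use pairs in which one head is constant.

We assume two properties of the objective.

1. For some $x_0$, both $A$ and $B$ are $C^2$ near $x_0$, with $A(x_0)=B(x_0)$ and $A'(x_0)=B'(x_0)\ne0$.
2. Some $\Phi$ satisfies $A\le\Phi\le B$ on $\mathbb R$ and is holomorphic with bounded derivative on the strip $|\operatorname{Im}\zeta|<1$.

All five objectives listed in [2] have these properties.

| Divergence | $A(x)$ | $B(x)$ | $x_0$ | $\Phi(x)$ |
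|---|---|---|---|---|
| KL | $x$ | $e^{x-1}$ | $1$ | $x$ |
| reverse KL | $-e^x$ | $-1-x$ | $0$ | $-1-x$ |
| Jensen–Shannon | $\frac x2-\log\cosh\frac x2$ | $\frac x2+\log\cosh\frac x2$ | $0$ | $\frac x2$ |
| Pearson $\chi^2$ | $x$ | $x+x^2/4$ | $0$ | $x$ |
| total variation | $\frac12\tanh x$ | $\frac12\tanh x$ | $0$ | $\frac12\tanh x$ |

Positive constants $c,C$ depend only on the objective and may change from line to line. We write

$$L=\log\frac1\delta,\qquad \Lambda=\log\frac1{\max\{\lambda,\delta\}},\qquad \Gamma=\gamma L+\sqrt{\gamma L\Lambda}.$$

### Generalization Bounds

For $y=\pm1$, let $\mu_y$ be the restriction of $P_s-P_t$ to $\{h=y\}$. For a signed measure $\mu$ on $\mathbb B$, define

$$\|\mu\|_{\mathcal N}=\max\Big\{|\mu(\mathbb B)|,\ \sup_{v\in\mathcal N_0}\Big|\int v\,d\mu\Big|\Big\}.$$

A small adversarial term aligns the means of all networks within each category.

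**Lemma 1 (means).** If $d_{s,t}(h)\le\delta$ with $0<\delta\le1$, then $\|\mu_y\|_{\mathcal N}\le C\sqrt\delta$ for both $y$.

The main technical step extends this to analytic functions of a network. It is used in both the upper and the lower bound.

**Lemma 2 (analytic tests).** Suppose $\|\mu\|\le2$ and $\|\mu\|_{\mathcal N}\le\varepsilon$. Let $F$ be holomorphic with $|F|\le M$ on the rectangle $|\operatorname{Re}\zeta|<2$, $|\operatorname{Im}\zeta|<1$. Then every $v\in\mathcal N_0$ satisfies

$$\Big|\int F(v)\,d\mu\Big|\le CM\varepsilon^{c},$$

where $c,C$ are absolute constants.

**Theorem 1 (generalization bound).** Let $0<\gamma\le1$, $0\le\lambda\le1/2$ and $0<\delta\le1/2$. In every dimension, every classifier with $R_S(h)+\lambda^*_\gamma\le\lambda$ and $d_{s,t}(h)\le\delta$ satisfies

$$R_T(h)\le\lambda+Ce^{-c\Gamma}.$$

Only the constants in this bound can be improved.

**Theorem 2 (lower bound).** Let $0<\gamma\le1/100$, $0\le\lambda\le1/2$ and $0<\delta\le1/2$. In dimension at most $C\gamma^{-2}L$, there are domains with $f_s=f_t$, balanced labels and $\lambda^*_\gamma=0$, and a classifier $h$ that is the sign of a network in $\mathcal N$, such that

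$$R_S(h)=\lambda,\qquad d_{s,t}(h)\le\delta,\qquad R_T(h)\ge\lambda+(1-\lambda)^2e^{-C\Gamma}.$$

For example, take $\lambda=0$ and let $\gamma\to0$ with $\log(1/\delta)=o(\gamma^{-1/2})$. The target error then tends to one, although the adversarial term can be smaller than every power of the margin.

**Corollary 1 (optimal exponent).** Fix $0<\gamma\le1/100$. Consider bounds

$$R_T(h)\le Q\big(R_S(h)+\lambda^*_\gamma+d_{s,t}(h)^{q}\big)$$

that hold in all dimensions, where $Q<\infty$ may depend on $\gamma$ and $q$. The supremum of the admissible exponents $q$ is $\Theta(\gamma)$. If the bound is required only when $R_S(h)=\lambda^*_\gamma=0$, the supremum is $\Theta(\sqrt\gamma)$.

### Consequences for Training

Optimizing further over the label classifier does not remove the failure.

**Corollary 2 (near-minimizers).** In the instance of Theorem 2 with $\lambda=0$, every classifier $h'$ with $R_S(h')+d_{s,t}(h')\le\delta$ has

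$$R_T(h')\ge\delta^{C\sqrt\gamma}-C\sqrt\delta.$$

A deeper domain classifier can compute a ramp of the ideal score. The usual margin argument, as in [4], then applies.

**Proposition 1 (one more layer).** Give the domain classifier a second hidden layer of two units, with all three weight matrices of operator norm at most one. If the resulting adversarial term is at most $\delta\in(0,1]$, then for every $\gamma\in(0,1]$,

$$R_T(h)\le R_S(h)+\lambda^*_\gamma+C\big(\sqrt\delta+\delta/\gamma\big).$$

### Proofs of the Lemmas

**Proof of Lemma 1.** Let $|g|\le1$. Set head $y$ to $x_0+tg$ and the other head to $x_0$. By property 1 and Taylor's formula, there is $t_0\in(0,1]$ such that for $|t|\le t_0$ these heads have value at least

$$tA'(x_0)\int g\,d\mu_y-Ct^2.$$

If the heads are admissible for both signs of $t\ne0$, it follows that

$$\Big|\int g\,d\mu_y\Big|\le C\big(\delta/|t|+|t|\big).\tag{1}$$

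Take $g=1$ or $g\in\mathcal N_0$, and $|t|=t_0\sqrt\delta$. ∎

For Lemma 2 we first control characteristic functions. The Taylor identity used here also appears in Klusowski and Barron [14].

**Lemma 3.** Suppose $\|\mu\|\le2$ and $\|\mu\|_{\mathcal N}\le\varepsilon$, with $0<\varepsilon\le1$. If a random vector $\xi$ has $\mathbb E\xi\xi^\top\preceq s^2I$ with $s\ge1$, then

$$\Big|\int\mathbb Ee^{i\xi\cdot z}\,d\mu(z)\Big|\le14s^2\sqrt\varepsilon.$$

*Proof.* We first show that for every $b\ge0$,

$$\Big|\int\mathbb E(\pm\xi\cdot z-b)_+\,d\mu\Big|\le3s\varepsilon.\tag{2}$$

By symmetry it suffices to treat the plus sign. Suppose $\xi$ takes finitely many values $\xi_j$ with probabilities $p_j$. For each $j$, use two units with preactivations $\pm\sqrt{p_j/2}\,(\xi_j\cdot z-b)/s$ and respective output weights $\sqrt{p_j/2}$ and $\alpha\sqrt{p_j/2}$. Both norm constraints hold. Since $\sigma(x)+\alpha\sigma(-x)=(1-\alpha^2)x_+$, the network equals

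$$\frac{1-\alpha^2}{2s}\,\mathbb E(\xi\cdot z-b)_+.$$

It lies in $\mathcal N_0$, which gives (2). For general $\xi$, approximate it in $L^2$ by conditional expectations on finite partitions. These do not increase the second moment matrix.

For real $x$,

$$e^{ix}=1+ix-\int_0^\infty\big[(x-b)_+e^{ib}+(-x-b)_+e^{-ib}\big]\,db.$$

The part of the integral over $b>R$ has modulus at most $2(|x|-R)_+\le x^2/(2R)$. Substitute $x=\xi\cdot z$, write $x=x_+-(-x)_+$, and apply (2). This bounds the quantity in the lemma by

$$\varepsilon+6s\varepsilon+6sR\varepsilon+s^2/R.$$

Take $R=\varepsilon^{-1/2}$. ∎

**Proof of Lemma 2.** The claim is trivial for $\varepsilon>1$, so assume $0<\varepsilon\le1$. We approximate $v$ by a linear combination of four logarithms of characteristic functions. This builds on Schoenberg's relation between distances and positive definite functions [15]. Products of characteristic functions are again characteristic functions, so Lemma 3 will then control the powers of $v$.

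*Step 1: decomposition.* Put $x=Wz$, so that $\|x\|_2\le1$. Then

$$v=\frac{1+\alpha}2\,u\cdot x+\frac{1-\alpha}2\sum_ju_j\big(|x_j+b_j|-|b_j|\big).$$

Clipping $b_j$ to $[-1,1]$ does not change this expression. We may therefore assume $|b_j|\le1$, and also $u_j\ne0$.

Let $\Omega=\{\pm\pi/2,\pm3\pi/2,\dots\}$. The Fourier series of the triangle wave is

$$|t|=\sum_{\omega\in\Omega}\frac{1-e^{i\omega t}}{\omega^2}\qquad(|t|\le2).\tag{3}$$

Set $\tau=\varepsilon^{1/4}$ and $\Omega_j=\{\omega\in\Omega:|\omega|\le1/(\tau|u_j|)\}$. Then

$$|\Omega_j|\le\frac C{\tau|u_j|},\qquad\sum_{\omega\in\Omega\setminus\Omega_j}\omega^{-2}\le C\tau|u_j|.$$

For an array $q=(q_{j\omega})$, define

$$\psi[q]=\sum_j\sum_{\omega\in\Omega_j}q_{j\omega}\frac{1-e^{i\omega x_j}}{\omega^2}.$$

By (3), the function $\psi_0=\psi[u_je^{i\omega b_j}]$ differs from $\sum_ju_j(|x_j+b_j|-|b_j|)$ by at most $C\tau\sum_ju_j^2\le C\tau$. In particular $|\psi_0|\le C$. Now put

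$$\psi_1=\psi\big[|u_j|\big],\quad \psi_2=\psi\big[|u_j|+u_j\cos\omega b_j\big],\quad \psi_3=\psi\big[|u_j|+u_j\sin\omega b_j\big],\quad \psi_4=-i\,u\cdot x.$$

Then $\psi_0=(\psi_2-\psi_1)+i(\psi_3-\psi_1)$. The arrays of $\psi_1$ and $\psi_2$ are nonnegative and even in $\omega$, so

$$0\le\psi_1\le\sum_j|u_j||x_j|\le1,\qquad0\le\psi_2\le2\psi_1.$$

The identity for $\psi_0$ now bounds $\psi_3$, and $|\psi_4|\le1$. We obtain complex coefficients with $|c_l|\le1$ such that, on $\mathbb B$,

$$\tilde v=\sum_{l=1}^4c_l\psi_l,\qquad|v-\tilde v|\le C\tau,\qquad|\psi_l|\le C.\tag{4}$$

*Step 2: exponentials.* Let $q$ be the array of $\psi_1$, $\psi_2$ or $\psi_3$, so that $0\le q_{j\omega}\le2|u_j|$. For $t\ge0$, take independent Poisson variables $N_{j\omega}$ with means $tq_{j\omega}/\omega^2$, and put $\eta_j=\sum_{\omega\in\Omega_j}\omega N_{j\omega}$. Then

$$e^{-t\psi[q]}=\mathbb Ee^{i\eta\cdot x}.$$

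The coordinates of $\eta$ are independent, with

$$\operatorname{Var}\eta_j=t\sum_{\omega\in\Omega_j}q_{j\omega}\le\frac{Ct}\tau,\qquad\mathbb E\eta_j=t\sum_{\omega\in\Omega_j}\frac{q_{j\omega}}\omega.$$

The mean vanishes for $\psi_1$ and $\psi_2$. For $\psi_3$ it equals $tu_j\sum_{\omega\in\Omega_j}\sin(\omega b_j)/\omega$. Partial Fourier sums of the square wave are uniformly bounded, so $\|\mathbb E\eta\|_2\le Ct$. For $\psi_4$ we use the constant vector $\eta=tu$.

Let $t_1,\dots,t_4\ge0$ have sum at most $N$, where $N\ge1$. Add four independent vectors of the above kind and apply $W^\top$. This shows that $\exp(-\sum_lt_l\psi_l)=\mathbb Ee^{i\xi\cdot z}$ for some $\xi$ with $\mathbb E\xi\xi^\top\preceq(CN^2/\tau)I$. Lemma 3 gives

$$\Big|\int\exp\Big(-\sum_lt_l\psi_l\Big)d\mu\Big|\le CN^2\varepsilon^{1/4}.\tag{5}$$

*Step 3: powers.* By (4), there is an absolute $\kappa\in(0,1]$ with $\kappa|\psi_l|\le1/5$. The functions $Z_l=1-e^{-\kappa\psi_l}$ satisfy $|Z_l|\le1/4$ and $\psi_l=\kappa^{-1}\sum_{m\ge1}Z_l^m/m$. For each integer $r\ge0$, multiplying these series gives

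$$\tilde v^{\,r}=\sum_{\mathbf m\in\mathbb Z_{\ge0}^4}a_{\mathbf m}Z^{\mathbf m},\qquad\sum_{\mathbf m}|a_{\mathbf m}|2^{-|\mathbf m|}\le(4/\kappa)^r.$$

The terms with $|\mathbf m|>N$ contribute at most $(4/\kappa)^r2^{-N}$ pointwise. Each remaining monomial is a signed sum of at most $2^N$ exponentials covered by (5). The coefficients of these monomials have total modulus at most $(4/\kappa)^r2^N$. Finally, (4) gives $|v^r-\tilde v^{\,r}|\le C^{r}\tau$. Hence

$$\Big|\int v^r\,d\mu\Big|\le C^{r+1}\big(2^{-N}+4^NN^2\varepsilon^{1/4}\big).$$

Choose $N=1+\lfloor\frac1{20}\log_2(1/\varepsilon)\rfloor$ and use $N^2\le4^N$ to obtain

$$\Big|\int v^r\,d\mu\Big|\le C^{r+1}\varepsilon^{1/20}.\tag{6}$$

*Step 4: analytic functions.* The rectangle contains the Bernstein ellipse with parameter $2$. On $[-1,1]$ we therefore have a Chebyshev expansion $F=\sum_ra_rT_r$ with $|a_r|\le2M2^{-r}$ [16, Theorem 8.1]. The coefficients of $T_r$ have total modulus at most $3^r$, and $|T_r(v)|\le1$. By (6), there is an absolute $C_1>1$ such that, for any $\vartheta\in(0,1]$,

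$$\Big|\int T_r(v)\,d\mu\Big|\le\min\{2,\,C_1^{r+1}\varepsilon^{1/20}\}\le2\big(C_1^{r+1}\varepsilon^{1/20}\big)^{\vartheta}.$$

Choose $\vartheta$ with $C_1^\vartheta\le3/2$ and sum over $r$. ∎

### Proof of the Generalization Bound

We use two classical test functions, a smoothed step and the Chebyshev window of van der Maas [17]. The contrast between $\gamma$ and $\sqrt\gamma$ reflects the familiar difference between two-sided and one-sided approximation of a threshold; compare [18, 19].

**Lemma 4.** Let $k>0$ and $0<g\le1$.

(a) There is an entire function $H_g$ with $|H_g|\le e^{9k}$ on $|\operatorname{Im}\zeta|\le1$ such that, on $\mathbb R$, we have $0\le H_g\le1$ and

$$\mathbf 1[x\le-g]-e^{1-kg}\le H_g(x)\le\mathbf 1[x<g]+e^{1-kg}.$$

(b) If $\gamma\le g$, there is an entire function $K$ with $|K|\le e^{4k}$ on the same strip. It satisfies $K\ge1$ on $[-g,-\gamma]$ and, on $\mathbb R$,

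$$0\le K(x)\le4e^{-2k\sqrt{\gamma g}}\big(1+e^{2kg}\,\mathbf 1[x<0]\big).$$

*Proof.* (a) Put $r=\lfloor kg\rfloor$. If $r=0$, take $H_g=0$. Otherwise let $\rho$ be the probability density proportional to $\operatorname{sinc}^{2r}(ex/g)$, where $\operatorname{sinc}t=\sin t/t$. Set $H_g(x)=\int_x^\infty\rho$.

Integrating the bound $\operatorname{sinc}t\ge1-t^2/6$ over $|t|\le r^{-1/2}$ gives $\int\operatorname{sinc}^{2r}\ge r^{-1/2}$. Also $\int_e^\infty t^{-2r}dt=e^{1-2r}/(2r-1)$. Each tail of $\rho$ outside $[-g,g]$ thus has mass at most $e^{-r}\le e^{1-kg}$.

Since $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}$, we have $|\rho|\le ek\,e^{2ek}$ on the strip. Integrating vertically gives $|H_g|\le1+ek\,e^{2ek}\le e^{9k}$.

(b) Take

$$K(\zeta)=\frac{\cos^2\big(k\sqrt{(\zeta+g)^2-g^2}\big)}{\cosh^2\big(k\sqrt{\gamma g}\big)},$$

which is entire because cosine is even. For real $x\notin[-2g,0]$, the numerator lies in $[0,1]$. On $[-2g,0]$ it equals $\cosh^2(k\sqrt{|x|(2g-|x|)})\le e^{2kg}$. On $[-g,-\gamma]$ we have $|x|(2g-|x|)\ge\gamma g$. The strip bound follows from

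$$\big(\operatorname{Im}\sqrt{w^2-g^2}\big)^2=\tfrac12\big(|w^2-g^2|-\operatorname{Re}(w^2-g^2)\big)\le(\operatorname{Im}w)^2+g^2.\qquad∎$$

**Proof of Theorem 1.** Let $v\in\mathcal N$ come within $\delta$ of attaining $\lambda^*_\gamma$. Put

$$V=h(z)v(z),\qquad p_s=P_s(V<\gamma),\qquad p_t=P_t(V\le-\gamma).$$

Then $R_T(h)\le R_T^\gamma(v)+p_t$ and $p_s\le R_S(h)+R_S^\gamma(v)\le2e^{-\Lambda}$. Consequently

$$R_T(h)\le R_S(h)+R_S^\gamma(v)+R_T^\gamma(v)+(p_t-p_s).\tag{7}$$

It suffices to prove $p_t-p_s\le Ce^{-c\Gamma}$ and then let $v$ approach the infimum.

Let $F$ be entire and bounded by $e^{9k}$ on the strip. For each $y$, apply Lemmas 1 and 2 to $\mu_y$, the network $y(v-v(0))$, and the function $F(yv(0)+\cdot)$. For a constant $c_1>0$, this gives

$$|\mathbb E_{P_s}F(V)-\mathbb E_{P_t}F(V)|\le Ce^{9k}\delta^{c_1}.$$

Set $k=c_0L$ with $c_0=\min\{1/2,c_1/18\}$. Since $\Gamma\le2L$,

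$$|\mathbb E_{P_s}F(V)-\mathbb E_{P_t}F(V)|\le Ce^{-c\Gamma}.\tag{8}$$

*Case $\Lambda\le\gamma L$.* Here $\Gamma\le2\gamma L$. Applying (8) to $H_\gamma$ gives

$$p_t-p_s\le2e^{1-k\gamma}+Ce^{-c\Gamma},$$

which is the required bound.

*Case $\Lambda>\gamma L$.* Put $g=\Lambda/L\in(\gamma,1]$ and $H(x)=H_{g/2}(x+g/2)$. Lemma 4 gives

$$\mathbf 1[x\le-\gamma]\le H(x)+K(x)+e^{1-kg/2},\qquad \mathbb E_{P_s}H(V)\le p_s+e^{1-kg/2}.$$

Because $2kg\le\Lambda$ and $p_s\le2e^{-\Lambda}$, it also gives $\mathbb E_{P_s}K(V)\le12e^{-2k\sqrt{\gamma g}}$. Applying (8) to $H$ and $K$ yields

$$p_t-p_s\le2e^{1-kg/2}+12e^{-2k\sqrt{\gamma g}}+Ce^{-c\Gamma}.$$

Finally, $kg\ge k\sqrt{\gamma g}=c_0\sqrt{\gamma L\Lambda}\ge c_0\Gamma/2$. ∎

### Proof of the Lower Bound

We construct two scalar priors with matching moments, a standard device in lower bounds [20]. The additional requirement is that the source prior put only a prescribed mass on the negative side of a gap.

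**Lemma 5.** Let $0<\beta\le1/2$, $0\le\lambda\le1/2$, and let $k\ge1$ be an integer. Put

$$r=\min\big\{k,\ \lceil1024\beta k+\log(4/\lambda)\rceil\big\},$$

with $r=k$ if $\lambda=0$. There are probability measures $\pi_s,\pi_t$ on $I_\beta=[-1,-\beta]\cup[\beta,1]$ with equal moments up to order $k$ such that

$$\pi_s(\theta<0)=\lambda,\qquad\pi_t(\theta<0)\ge\lambda+(1-\lambda)^2e^{-32\sqrt{\beta kr}}.$$

*Proof.* Write $\mathsf e_x$ for the point mass at $x$.

*Extrapolation.* Set $\ell=r/(128k)$. Let $x_0,\dots,x_r$ be the Chebyshev extremal points of $[\beta,\beta+\ell]$, with Lagrange polynomials $l_j$. Put $\nu=\sum_jl_j(-\beta)\mathsf e_{x_j}$. Then $\mathsf e_{-\beta}-\nu$ annihilates polynomials of degree at most $r$.

The numbers $l_j(-\beta)$ alternate in sign. Interpolating the rescaled Chebyshev polynomial therefore gives

$$1\le G:=\|\nu\|=T_r(1+4\beta/\ell)\le e^{r\sqrt{8\beta/\ell}}=e^{32\sqrt{\beta kr}}.$$

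*Correction.* We claim that every real polynomial $p$ of degree at most $k$ with $|p|\le1$ on $I_\beta$ satisfies

$$\Big|p(-\beta)-\int p\,d\nu\Big|\le\lambda/2.\tag{9}$$

The left side is zero if $r=k$. Otherwise $r\ge1024\beta k+\log(4/\lambda)$, so $\ell\ge8\beta$ and $G\le e^r$.

The Bernstein–Walsh inequality [21] states that $|p(\zeta)|\le e^{k\mathfrak g(\zeta)}$, where $\mathfrak g$ is the Green function of the complement of $I_\beta$ with pole at infinity. The set $I_\beta$ is the preimage of $[\beta^2,1]$ under squaring, so

$$\cosh2\mathfrak g(\zeta)=\frac{|\zeta^2-\beta^2|+|\zeta^2-1|}{1-\beta^2}\le1+\frac{2(|\zeta|^2+\beta^2)}{1-\beta^2}.$$

On the circle $|\zeta|=r/k\ge\beta$, the inequality $\cosh2x\ge1+2x^2$ gives $\mathfrak g\le2r/k$. Thus $|p|\le e^{2r}$ on this circle.

The support of $\mathsf e_{-\beta}-\nu$ lies in $|x|\le2\ell=r/(64k)$. By Cauchy's estimate, $p$ differs there from its degree-$r$ Taylor polynomial at zero by at most $e^{2r}64^{-r}$. The left side of (9) is therefore at most

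$$(1+G)e^{2r}64^{-r}\le2e^{-r}\le\lambda/2.$$

This proves (9). By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho$ on $I_\beta$ with $\|\rho\|\le\eta:=\lambda/2$ such that

$$\chi=\mathsf e_{-\beta}-\nu-\rho$$

annihilates all polynomials of degree at most $k$.

*Normalization.* The positive and negative parts $\chi^\pm$ have the same mass $Z$. The measure $\nu$ is supported on the positive side, so

$$\chi(\theta<0)\ge1-\eta,\qquad\chi^-(\theta<0)\le\eta,\qquad1-\eta\le Z\le(1+\eta)G.$$

The probability measures $\pi_s'=\chi^-/Z$ and $\pi_t'=\chi^+/Z$ have equal moments up to order $k$. They satisfy $\pi_s'(\theta<0)\le\eta/(1-\eta)\le\lambda$ and

$$\pi_t'(\theta<0)-\pi_s'(\theta<0)\ge\frac{1-\eta}{(1+\eta)G}\ge\frac{1-\lambda}G.$$

Mix both measures with $\mathsf e_{-1}$, using the common weight that makes the source mass on $\{\theta<0\}$ exactly $\lambda$. This weight is at most $\lambda$, so the difference remains at least $(1-\lambda)^2/G$. ∎

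Next we encode $\theta$ in the density of nonzero coordinates of a random vector. A two-layer network can estimate this density, but its expectation is necessarily a bounded analytic function of $\theta$. Continuing a product distribution to a complex disk is an idea familiar from population recovery [22].

**Lemma 6.** Let $X_1,\dots,X_m$ be independent, each equal to $0$ with probability $1-p$ and to each of $\pm1$ with probability $p/2$. Fix $y\in\{\pm1\}$ and put $z=(y,X/\sqrt m)/\sqrt2$. For every $v\in\mathcal N$, the polynomial

$$p\mapsto\mathbb E_pv(z)-v(y/\sqrt2,0)$$

has modulus at most one on the complex disk $|p-1/2|\le1/2$.

*Proof.* Use $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$. For real $w,b$ and every complex $p$,

$$\mathbb E_p|w\cdot X+b|-|b|=\frac2\pi\int_0^\infty\frac{\cos\omega b}{\omega^2}\Big[1-\prod_{l=1}^m\big(1-p(1-\cos\omega w_l)\big)\Big]d\omega.$$

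On the disk we have $|p|^2\le\operatorname{Re}p$, so $|1-ps|\le1$ for all $s\in[0,2]$. By telescoping the product, the bracket has modulus at most $\min\{2,\omega^2\|w\|_2^2/2\}$. The whole expression thus has modulus at most $(4/\pi)\|w\|_2$.

As a function of $X$, unit $j$ of $v$ has some weight vector $w^{(j)}$. The matrix of these vectors has $m$ columns and operator norm at most $1/\sqrt{2m}$. Hence $\sum_j\|w^{(j)}\|_2^2\le1/2$. The linear part of $\sigma$ contributes nothing, because $\mathbb E_pX=0$. The polynomial is therefore bounded by

$$\frac2\pi\sum_j|u_j|\,\|w^{(j)}\|_2\le1.\qquad∎$$

**Proof of Theorem 2.** Put $\beta=48\gamma$, $k=\lceil C_2L\rceil$ and $m=\lceil32k/\beta^2\rceil$, where the constant $C_2$ is chosen below. Take $\pi_s,\pi_t$ from Lemma 5.

*The domains.* Draw $Y$ uniformly from $\{\pm1\}$. Independently draw $\theta$ from $\pi_s$ for the source, or from $\pi_t$ for the target. Draw $X$ as in Lemma 6 with $p=1/2+Y\theta/4$, conditioned on

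$$|\bar X-p|\le\beta/8,\qquad\text{where }\bar X=\frac1m\sum_l|X_l|.$$

For each $(Y,\theta)$, Hoeffding's inequality shows that the excluded event has probability at most $2e^{-k}$. The feature vector is

$$z=(z_0,\dots,z_m)=(Y,X/\sqrt m)/\sqrt2\in\mathbb B.$$

*The labels.* Take the $2m$ units $\sigma(\pm z_l/\sqrt2)$ for $1\le l\le m$, each with output weight $1/\sqrt{2m}$. With a suitable output bias, this network belongs to $\mathcal N$ and equals

$$v^*(z)=\frac{1-\alpha}{2\sqrt2}\Big(\bar X-\frac12\Big).$$

By the conditioning, $\bar X-1/2$ has the sign of $Y\theta$ and modulus at least $\beta/8$. Thus $|v^*|\ge\beta/48=\gamma$. Set $f_s=f_t=\operatorname{sign}v^*$. The labels are balanced in both domains, and $\lambda^*_\gamma=0$.

*The classifier.* Let $h=\operatorname{sign}(\sigma(z_0)-1/4)$, which equals $Y$. It errs exactly when $\theta<0$, so $R_S(h)=\lambda$. Since $\log2\le\Lambda\le L$, the integer $r$ of Lemma 5 satisfies $r\le C(\gamma L+\Lambda)$. To see this, use $r\le k$ when $\lambda\le\delta$, and the second term of the minimum otherwise. It follows that $\sqrt{\beta kr}\le C\Gamma$, which gives the stated bound on $R_T(h)$.

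*The adversarial term.* Each $\mu_y$ has total mass zero. Fix $y$ and $v\in\mathcal N_0$. Before conditioning, Lemma 6 shows that the expectation of $v$ given $(y,\theta)$ is a constant plus a polynomial in $\theta$ bounded by one on $|\theta|\le2$. Its coefficient of $\theta^j$ has modulus at most $2^{-j}$ for $j\ge1$. The two priors have equal moments up to order $k$, so their averages of this polynomial differ by at most $2^{1-k}$.

Conditioning changes each expectation by at most $4e^{-k}$. Since each category has probability $1/2$,

$$\|\mu_y\|_{\mathcal N}\le5\cdot2^{-k}.$$

For $v\in\mathcal N$, the function $F(\zeta)=\Phi(v(0)+\zeta)-\Phi(v(0))$ is bounded by a constant on the rectangle of Lemma 2. Using $A\le\Phi\le B$, the identity $\mu_y(\mathbb B)=0$ and Lemma 2, we get

$$d_{s,t}(h)\le\sum_{y=\pm1}\sup_{v\in\mathcal N}\int\Phi(v)\,d\mu_y\le C2^{-ck}.\tag{10}$$

The constants in (10) do not depend on $C_2$. Because $L\ge\log2$, a sufficiently large $C_2$ makes the right side at most $\delta$. ∎

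### Proofs of the Consequences

**Proof of Corollary 1.** We always have $\Gamma\ge\gamma L$. Theorem 1 thus makes $q=c\gamma$ admissible; the cases where $\lambda$ or $\delta$ exceeds $1/2$ are absorbed in $Q$. When $\lambda=0$ we have $\Gamma=(\gamma+\sqrt\gamma)L$, and the two theorems give the second claim.

For the remaining direction, take $\lambda=\delta^{M\gamma}$ with $\delta$ small. Then $\Gamma\le(1+\sqrt M)\gamma L$. Choose the constant $M$ so that $C(1+\sqrt M)\le M/2$, with $C$ from Theorem 2. Any valid bound must satisfy

$$\tfrac14\delta^{M\gamma/2}\le Q\big(\delta^{M\gamma}+\delta^q\big).$$

Letting $\delta\to0$ forces $q\le M\gamma/2$. ∎

**Proof of Corollary 2.** On both supports, $h=\sqrt2z_0$. The network $[\sigma(z_0/\sqrt2)-\sigma(-z_0/\sqrt2)]/\sqrt2=\frac{1+\alpha}2z_0$ belongs to $\mathcal N_0$. Applying Lemma 1 to the categories of $h'$ gives

$$|\mathbb E_{P_s}hh'-\mathbb E_{P_t}hh'|\le C\sqrt\delta.$$

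Since $h=f_s$ on the source, $P_t(h'\ne h)\le R_S(h')+C\sqrt\delta\le C\sqrt\delta$. Now use $R_T(h')\ge R_T(h)-P_t(h'\ne h)$. ∎

**Proof of Proposition 1.** Fix $v\in\mathcal N$. Let $J$ be the ramp that equals $0$ below $-\gamma$, equals $1$ above $\gamma$, and is linear in between. Then

$$\tfrac12\big[\sigma(yv+\gamma)-\sigma(yv-\gamma)\big]-\alpha\gamma=(1-\alpha)\gamma J(yv).$$

The left side is a normalized three-layer network. Its second matrix has two rows $yu^\top/\sqrt2$, and its output weights are $(1,-1)/\sqrt2$. The head $x_0+tJ(yv)$ is therefore admissible whenever $|t|\le\gamma/2$.

Apply (1) with $|t|=\min\{t_0\sqrt\delta,\gamma/2\}$ and sum over $y$. Since $\mathbf 1[x\le-\gamma]\le1-J(x)\le\mathbf 1[x<\gamma]$, we obtain $p_t-p_s\le C(\sqrt\delta+\delta/\gamma)$. Inequality (7) holds for every $v$, and taking the infimum completes the proof. ∎

### Other Architectures

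*Bounded width.* Theorem 2 remains true when the domain classifier has any fixed width. Theorem 1 then holds with $\delta$ replaced by $n\delta$ in $\Gamma$, provided $n\delta\le1/2$. Indeed, every $v\in\mathcal N_0$ is a combination of normalized single units with total weight at most $\|u\|_2\|W\|_F\le\sqrt n$. Applying (1) to single units gives $\|\mu_y\|_{\mathcal N}\le C\sqrt{n\delta}$.

*Larger norms.* For the four objectives with affine $\Phi$, allow both layers of the domain classifier to have norm at most $M\ge1$. The middle expression in (10) scales by $M^2$, so the instance of Theorem 2 has adversarial term at most $M^2\delta$.

*Greater depth.* Theorem 1 also holds when the networks in Definitions 2 and 3 have any common depth $D\ge2$, with every weight matrix normalized. The first $D-2$ hidden layers of the comparison network form a 1-Lipschitz map $g$, so $g-g(0)$ maps $\mathbb B$ into a unit ball. The domain classifier can copy these layers. Inequality (8) then follows by applying Lemmas 1 and 2 to the images of $\mu_y$ under $g-g(0)$. Our matching lower bound is for $D=2$, the depth used in [1]. We do not know whether the same rate is optimal for $D\ge3$.

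## REFERENCES CITED

1. D. Acuna Marrero, G. Zhang, M. Law, S. Fidler. Unsupervised domain adaptation with neural networks. US Patent 11,989,262 B2, 2024.
2. D. Acuna, G. Zhang, M. T. Law, S. Fidler. $f$-Domain-adversarial learning: theory and algorithms. ICML, 2021.
3. S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.
4. Y. Zhang, T. Liu, M. Long, M. I. Jordan. Bridging theory and algorithm for domain adaptation. ICML, 2019.
5. Z. Wang, Y. Mao. On $f$-divergence principled domain adaptation: an improved framework. NeurIPS, 2024.
6. P. Zhang, Q. Liu, D. Zhou, T. Xu, X. He. On the discrimination-generalization tradeoff in GANs. ICLR, 2018.
7. Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. ICLR, 2019.
8. R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
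9. I. Safran, O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. ICML, 2017.
10. I. Safran, R. Eldan, O. Shamir. Depth separations in neural networks: what is actually being separated? COLT, 2019.
11. I. Safran, D. Reichman, P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248.
12. S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. COLT, 2024.
13. L. Venturi, S. Jelassi, T. Ozuch, J. Bruna. Depth separation beyond radial functions. *JMLR*, 2022.
14. J. Klusowski, A. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inf. Theory*, 2018.
15. I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 1938.
16. L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
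17. G. J. van der Maas. A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.*, 1954.
18. A. Eremenko, P. Yuditskii. Uniform approximation of $\operatorname{sgn}x$ by polynomials and entire functions. *J. Anal. Math.*, 2007.
19. V. Kanade, J. Thaler. Distribution-independent reliable learning. COLT, 2014.
20. T. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
21. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
22. A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
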